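# Pointwise Optimality Conditions for Nonlinear State Constrained Optimal Control Problems with Discontinuous States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive first order optimality conditions for control problems with a one-sided state constraint and possibly discontinuous states. For convex problems, under a Slater and a density condition, Schiela obtained a measure valued multiplier that acts on the states by continuous extension. Suppose that, in addition, the linearized feasible directions span the control space. We show that this action is then a Lebesgue integral and that complementarity holds pointwise. For the zero obstacle and unconstrained controls, the span condition is also necessary for all multipliers to have this property. We admit measurable obstacles, convex control constraints, and nonlinear state equations whose linearization error can be compensated by small controls. For separable control spaces the span condition makes both of Schiela's conditions superfluous, after introducing a weight and a compactification.

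**AMS MSC**: 49K20, 49K27, 31C15

**Keywords**: optimal control, state constraints, optimality conditions, capacity

## 1 Introduction

Multiplier rules for pointwise state constraints are classical when all states are continuous (see the textbook [20] and the papers [7, 8, 2]). With square integrable controls, continuity already fails for Neumann boundary control in three dimensions and for the heat equation in two. This is commonly avoided by bounding the controls, by keeping the constraint away from the control boundary, or by changing the control norm (cf. [11] and its references).

To our knowledge, the most general direct treatment is due to Schiela [18, Theorem 5.3] (journal version: [19]). He considers a convex problem with a linear state equation and a continuous obstacle. Under a Slater condition, and if regular controls are dense, he obtains a measure that acts on discontinuous states by continuous extension. The theorem does not say whether the states are integrable, or whether the measure is carried by the contact set. The extension to nonlinear problems is posed as open in [18].

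We address these questions through the set $K$ of linearized feasible directions.

- If $K$ spans the control space, then under Schiela's two conditions every linearized state has a quasi-continuous representative. The multiplier integrates it, and complementarity holds pointwise (Theorem 5.2).
- If the control space is separable, the same holds without those two conditions, after a change of weight and a compactification (Proposition 4.2).
- For a linear equation with zero obstacle and no control constraints, under Schiela's two conditions, integrability fails for some cost whenever $K$ does not span (Theorem 5.3). For the wave equation with distributed control this happens exactly in space dimensions $n\ge4$ (Theorem 7.1).

The first two results allow measurable obstacles, convex control constraints, and nonlinear equations that satisfy Assumption 2.2. Section 6 verifies this assumption for semilinear boundary control under a growth condition.

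Several tools are borrowed. The iteration in Section 3 is that of Lyusternik, as used in [17, 21]. Capacities generated by a lattice norm are treated in [10] (see also [1]), and envelopes of obstacles in [4]. For Sobolev spaces, the identification of a duality pairing with an integral is a theme of [6]. Theorem 5.3 is modelled on the duality of generating and normal cones [3]; see [16] for a related decomposition in Sobolev spaces.

## 2 An Abstract Nonlinear Control Problem

Let $Q$ be a compact metric space with a finite Borel measure $dx$ that is positive on non-empty open sets. We write $L^0(Q)$ for the measurable real functions, with convergence in measure and the almost everywhere order. Our problem is

$$\min_{u\in U_{ad}} f(u)\quad\text{s.t.}\quad G(u)\ge\psi. \tag{1}$$

**Assumption 2.1** (Assumptions on the data).

(i) $U$ is a Banach space, $U_{ad}\subset U$ is closed and convex, $\psi\in L^0(Q)$, and $G:U_{ad}\to L^0(Q)$ is continuous.

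(ii) The control $u_*$ is feasible. The functional $f:U\to\mathbb R$ is Lipschitz near $u_*$ and has the Gâteaux derivative $f'\in U^*$ at $u_*$.

(iii) $S:U\to L^0(Q)$ is linear and continuous.

The operator $S$ plays the role of $G'(u_*)$. We put $y_*:=G(u_*)$, $g:=y_*-\psi\ge0$, and

$$K:=\{h\in U_{ad}-u_*: g+Sh\ge0\},\qquad H:=\{h\in U_{ad}-u_*:\|h\|\le1\}.$$

Both sets are closed and convex and contain $0$. The effort needed to compensate a violation $z\in L^0(Q)$ of the constraint is

$$q(z):=\inf\{t>0: z\le t(g+Sh)\text{ for some }h\in H\}\in[0,\infty].$$

**Assumption 2.2** (Assumption on the linearization error). For each $\varepsilon>0$, all $u,v\in U_{ad}$ sufficiently close to $u_*$ satisfy

$$q\big(G(v)+S(u-v)-G(u)\big)\le\varepsilon\|u-v\|.$$

We call (1) *convex* if $f$ is convex and $G(u)=y_*+S(u-u_*)$. In that case Assumption 2.2 is trivial.

Assumptions 2.1 and 2.2 are in force throughout. The next one contains the two conditions of [18] and is used only where stated.

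**Assumption 2.3** (Slater and density condition).

(i) There are $\breve h\in U_{ad}-u_*$ and $\varepsilon>0$ with $g+S\breve h\ge\varepsilon$.

(ii) The space $U_\infty:=\{h\in U: Sh\in C(Q)\}$ is dense in $U$.

Part (i) is equivalent to $q(1)<\infty$. If it holds, Assumption 2.2 follows from strict differentiability of $G$ into $L^\infty(Q)$, so the classical setting is included.

Smoothness into $L^p(Q)$ for all $p<\infty$ would not suffice. Let $\zeta\ge0$ be an unbounded function in all these spaces. Take $U_{ad}=\mathbb R^2$, $G(u)=u_1-u_2^2\zeta$, $\psi=0$ and $f(u)=u_1+u_2$. Then $0$ is optimal and Assumption 2.3 holds with $Sh=h_1$. But $f'$ does not factor through $S$, so no multiplier exists.

A *Banach function lattice* is a Banach space $E$, continuously embedded into $L^0(Q)$, such that $|z|\le|w|$ and $w\in E$ imply $z\in E$ and $\|z\|_E\le\|w\|_E$.

**Lemma 2.4.**

*(i) The functional $q$ is monotone and sublinear, and it vanishes on non-positive functions. If $t>q(z)$, then $z\le t(g+Sh)$ for some $h\in H$.*

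*(ii) If $z_i\ge0$ and $\sum q(z_i)<\infty$, then $\sum z_i\in L^0(Q)$ and $q(\sum z_i)\le\sum q(z_i)$.*

*(iii) The space $E_q:=\{z:q(|z|)<\infty\}$ with the norm $q(|z|)$ is a Banach function lattice.*

*(iv) If $h\in\operatorname{span}K$, then $Sh\in E_q$. The converse holds if $U_{ad}=U$.*

*Proof.* Part (i) follows from $g\ge0$, $0\in H$, and convexity of $H$.

For (ii), let $z_i\le t_i(g+Sh_i)$ with $h_i\in H$ and $t:=\sum t_i<\infty$. Then $h:=\sum t_ih_i/t\in H$. The series $\sum t_i(g+Sh_i)$ has non-negative terms and converges in measure to $t(g+Sh)$. Hence $\sum z_i\le t(g+Sh)$.

For (iii), if $q(|z_i|)\to0$, then $|z_i|\le t_ig+S(t_ih_i)$ with $t_i\to0$ and $h_i\in H$. So $z_i\to0$ in measure. By (ii), absolutely convergent series converge in $E_q$.

For (iv), each $h\in K$ satisfies $|Sh|\le 2g+Sh$, so that $q(|Sh|)\le\max(2,\|h\|)$. Conversely, if $U_{ad}=U$ and $|Sh|\le t(g+Sk)$, then $k\pm h/t\in K$. ∎

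## 3 A Multiplier Rule without Constraint Qualification

We first pass to the linearized problem, whose optimality condition is

$$f'h\ge0\qquad\forall\,h\in K. \tag{2}$$

**Proposition 3.1.** *If $u_*$ is a local minimizer of* (1)*, then* (2) *holds. If* (1) *is convex and* (2) *holds, then $u_*$ is a global minimizer.*

*Proof.* The second statement is clear. For the first, we may scale $h\in K$ so that $h\in H$. Fix $\varepsilon\in(0,1/2)$. Let $s\in(0,1/2)$ be so small that Assumption 2.2 holds with $\varepsilon/2$ on the closed ball of radius $2s$ around $u_*$.

Put $t_i:=s\varepsilon^i$, $u_0:=u_*$ and $h_0:=h$. Given $h_0,\dots,h_i\in H$, define

$$u_{i+1}:=u_i+t_ih_i,\qquad r_i:=G(u_i)+t_iSh_i-G(u_{i+1}).$$

Since $\sum t_i\le2s\le1$, the iterates stay in $U_{ad}$ and in that ball. Thus $q(r_i)<t_{i+1}$, and we can choose $h_{i+1}\in H$ with $r_i\le t_{i+1}(g+Sh_{i+1})$. Summation gives

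$$\begin{aligned}
G(u_{N+1})-\psi&=g+\sum_{i=0}^N(t_iSh_i-r_i)\\
&\ge s(g+Sh)+\Big(1-\sum_{i=0}^{N+1}t_i\Big)g-t_{N+1}Sh_{N+1}\ \ge\ -t_{N+1}Sh_{N+1}.
\end{aligned}$$

The right hand side tends to $0$ in measure. Hence $\bar u:=\lim u_i$ is feasible, and $\|\bar u-u_*-sh\|\le2\varepsilon s$. If $L$ is a local Lipschitz constant of $f$ and $s$ is small, then

$$0\le f(\bar u)-f(u_*)\le f(u_*+sh)-f(u_*)+2L\varepsilon s.$$

Divide by $s$, let $s\to0$, and then let $\varepsilon\to0$. ∎

From now on the state equation enters only through $g$ and $S$. Consider the vector space

$$D:=\{z\in L^0(Q): q(z)<\infty,\ q(-z)<\infty\}.$$

It contains $g$. For $h\in U_{ad}-u_*$ we always have $q(Sh)<\infty$, and $Sh\in D$ if $h\in K$. A *multiplier* is a linear functional $m:D\to\mathbb R$ with

$$\begin{aligned}
m(z)&\ge0&&\forall\,0\le z\in D,\\
m(Sh)&\le f'h&&\forall\,h\in U_{ad}-u_*\text{ with }Sh\in D,\\
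m(g)&=0.
\end{aligned}\tag{3}$$

If $U_{ad}=U$, then $SU\subset D$ and the second line says $m\circ S=f'$.

**Proposition 3.2.** *A multiplier exists if and only if* (2) *holds. Every multiplier satisfies $m\le\|f'\|\,q$ on $D$.*

*Proof.* If $m$ is a multiplier and $h\in K$, then $f'h\ge m(Sh)\ge-m(g)=0$.

Now assume (2). For $z\in D$ set

$$v(z):=\inf\{f'k:\ k\in\mathbb R_+(U_{ad}-u_*),\ t\ge0,\ z\le tg+Sk\}<\infty.$$

If $0\le tg+Sk$ for such $t$ and $k$, then a small positive multiple of $k$ lies in $K$, and so $f'k\ge0$. Adding the inequalities for $z$ and $-z$ therefore shows that $v(z)>-\infty$. Thus $v$ is real valued and sublinear.

The Hahn–Banach theorem gives a linear $m\le v$. We have $v(z)\le0$ for $z\le0$, $v(g)\le0$, and $v(Sh)\le f'h$. Hence (3) holds.

Finally, let $m$ be any multiplier, and let $z\in D$ satisfy $z\le t(g+Sh)$ with $h\in H$. Then $Sh\ge z/t-g$, so $Sh\in D$. Therefore $m(z)\le t\,f'h\le t\|f'\|$. ∎

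**Comparison with [18].** In the notation of that paper, $U_{ad}=U$, $G=S=A^{-1}B$ and $f(u)=j(u,Su)$. Its Slater condition gives $q(\pm z)\le C\|z\|_{\tilde Y}$ on the test space $\tilde Y=Y_\infty+SU$. Hence our $m$ belongs to $\tilde Y^*$. The functional $-m$ and the adjoint state $(A_\infty^{-1})^*(m-j_y)$ then solve the system of [18, Theorem 5.3].

Conversely, let $\psi\in Y_\infty$. The negative of any multiplier from that theorem is bounded by $\|f'\|q$ on $\tilde Y$, by the last step of the proof above. By the Hahn–Banach theorem it extends to a multiplier in our sense. So our results apply to all of these multipliers.

## 4 An Auxiliary Capacity and a Change of Weight

We call a Banach function lattice $E$ *admissible* if $1\in E$ and $q(z)\le c_E\|z\|_E$ for all $z\in E$. Admissible spaces exist exactly if Assumption 2.3(i) holds. In that case $L^\infty(Q)$ and $E_q$ are examples.

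Fix an admissible $E$, and let $E_0$ be the closure of $C(Q)$ in $E$. This is a separable sublattice of $E$. Define

$$\operatorname{cap}(M):=\inf\{\|1_O\|_E: O\supset M\text{ open}\}.$$

Completeness of $E$ makes $\operatorname{cap}$ countably subadditive. Sets of capacity zero are called *polar*, and they are null sets for $dx$. A property holds *quasi everywhere* (q.e.) if it holds outside a polar set. A real function is *quasi-continuous* if it becomes continuous after removing suitable open sets of arbitrarily small capacity.

The following facts are standard. We include proofs because our capacity is defined by almost everywhere inequalities. The argument for (i) is from [14].

**Lemma 4.1.**

*(i) If $w$ is quasi-continuous and $w\ge0$ a.e., then $w\ge0$ q.e.*

*(ii) Each $z\in E_0$ has a quasi-continuous Borel representative $\tilde z$, unique up to polar sets. If $z_i\to z$ in $E_0$, then a subsequence of $\tilde z_i$ converges to $\tilde z$ q.e.*

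*Proof.* Let $O$ be open, and let the restriction of $w$ to $Q\setminus O$ be continuous. In (i), the set $O\cup\{w<0\}$ is open and differs from $O$ by a null set. So it has the same capacity as $O$, which proves (i).

Likewise, for $s>0$ the set $O\cup\{|w|>s\}$ is open, and its indicator is at most $1_O+|w|/s$. Thus every quasi-continuous $w\in E$ satisfies

$$\operatorname{cap}\{|w|>s\}\le\|w\|_E/s.$$

Now let $w_i$ be quasi-continuous with $\|w_{i+1}-w_i\|_E\le4^{-i}$. Then $\operatorname{cap}\{|w_{i+1}-w_i|>2^{-i}\}\le2^{-i}$. Outside open sets of arbitrarily small capacity, the $w_i$ are therefore continuous and converge uniformly. Their limit is quasi-continuous and represents the limit in $E$.

Apply this first to continuous approximations of $z$, and then to a subsequence of $\tilde z_i$. Uniqueness follows from (i). ∎

Since $\psi$ is only measurable, the slack $g$ need not belong to $E_0$. Choose a dense sequence $z_i$ in $\{z\in E_0:0\le z\le g\}$ and put

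$$g_\flat:=\sup_i\tilde z_i.$$

Lemma 4.1, applied to $z^+$, yields

$$z\in E_0,\quad z\le g\qquad\Longrightarrow\qquad\tilde z\le g_\flat\quad\text{q.e.} \tag{4}$$

Hence, up to polar sets, $g_\flat$ does not depend on the chosen sequence, and $g_\flat=\tilde g$ if $g\in E_0$. Moreover, $g_\flat$ dominates the essential lower limit of $g$ q.e., because that function is a countable supremum of continuous minorants of $g$.

If $y_*\in E_0$, we set $\psi^\sharp:=\tilde y_*-g_\flat$. By (4) this is the q.e. infimum of all $\tilde z$ with $\psi\le z\in E_0$. In particular $\psi^\sharp=\psi$ q.e. if $\psi$ is continuous.

Next we show that Assumption 2.3 can be arranged by a change of description. A *rescaling* of $(Q,g,S)$ consists of:

- a Borel set $Q'\subset Q$ outside of which each $Sh$ vanishes a.e.;
- a measurable weight $e>0$ on $Q'$;
- bounded Borel functions $\phi_1,\phi_2,\dots$ on $Q'$.

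Let $\hat Q\subset Q\times\mathbb R^{\mathbb N}$ be the support of the image of $dx$ under the map $x\mapsto(x,\phi_1(x),\phi_2(x),\dots)$. It is a compact metric space. The map identifies $L^0(Q')$ with $L^0(\hat Q)$, and each $\phi_i$ becomes a continuous coordinate function.

The rescaled data are $\hat g:=g/e$ and $\hat Sh:=Sh/e$. They define the same set $K$, and hence the same condition (2).

The next proof combines the usual construction of a quasi-interior point [5] with the idea of Martin's compactification [15].

**Proposition 4.2.** *If $U$ is separable and $\operatorname{span}K$ is dense in $U$, then some rescaling satisfies Assumption 2.3. If $U_{ad}=U$, density of $\operatorname{span}K$ is also necessary for this.*

*Proof.* Let $h_i$ be dense in $K$. Choose $c_i>0$ with $\sum c_i=1$ and $\sum c_i\|h_i\|<\infty$. Put

$$\breve h:=\sum c_ih_i\in K,\qquad e:=g+S\breve h=\sum c_i(g+Sh_i),\qquad Q':=\{e>0\}.$$

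Outside $Q'$ every $g+Sh_i$ vanishes. By density, $g+Sh$ vanishes there for each $h\in K$. Since $0\in K$ and $\operatorname{span}K$ is dense, so does $Sh$ for each $h\in U$.

On $Q'$ define $\phi_i:=(g+Sh_i)/e$, with values in $[0,1/c_i]$. Then $\hat g+\hat S\breve h=1$, which is the Slater condition. Further, $\hat S(h_i-h_l)=\phi_i-\phi_l$ is continuous on $\hat Q$, and the differences $h_i-h_l$ span a dense subspace of $U$.

Conversely, let $U_{ad}=U$, and let a rescaling satisfy Assumption 2.3. If $\hat Sh$ is continuous, then $\breve h+\theta h\in K$ for small $|\theta|$. So $\operatorname{span}K$ contains a dense subspace. ∎

For affine $G$, this construction uses only the slacks of feasible controls. It can therefore be carried out once for all cost functionals.

## 5 Abstract Pointwise Optimality Conditions

We come to the main results. The first theorem needs no condition on $\operatorname{span}K$. The second covers all linearized states, and the third shows that its hypothesis cannot be omitted.

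If an admissible space exists, every multiplier is a positive functional on $C(Q)$. We call the finite Borel measure that represents it there the *measure of the multiplier*.

**Theorem 5.1.** *Let $E$ be admissible. If* (2) *holds, in particular if $u_*$ is a local minimizer, then a multiplier exists. The measure $\mu$ of every multiplier $m$ satisfies*

$$\mu(M)\le c_E\|f'\|\operatorname{cap}(M)\qquad\text{for all Borel sets }M, \tag{5}$$

$$\tilde z\in L^1(\mu)\quad\text{and}\quad m(z)=\int_Q\tilde z\,d\mu\qquad\forall\,z\in E_0, \tag{6}$$

$$\int_Q\widetilde{Sh}\,d\mu\le f'h\qquad\forall\,h\in U_{ad}-u_*\text{ with }Sh\in E_0, \tag{7}$$

$$g_\flat=0\qquad\mu\text{-a.e.} \tag{8}$$

*Conversely, let $SK\subset E_0$. Suppose that a measure $\mu\ge0$ vanishes on polar sets, integrates $\widetilde{Sh}$ for $h\in K$, and satisfies* (7) *and* (8)*. Then* (2) *holds.*

*Proof.* Existence follows from Propositions 3.1 and 3.2. We have $E\subset D$ and $|m(z)|\le c_E\|f'\|\,\|z\|_E$ on $E$.

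For open $O$, the number $\mu(O)$ is the supremum of $m(\phi)$ over all continuous $\phi$ with $0\le\phi\le1_O$. This gives (5).

Let $z\in E_0$, and let continuous functions $\phi_i$ converge to $z$ in $E$. Then

$$\int_Q|\phi_i-\phi_l|\,d\mu=m(|\phi_i-\phi_l|)\le c_E\|f'\|\,\|\phi_i-\phi_l\|_E,$$

so $\phi_i$ converges in $L^1(\mu)$. By Lemma 4.1 and (5), a subsequence converges to $\tilde z$ $\mu$-a.e. This proves (6), and (7) then follows from (3).

The functions $z_i$ that define $g_\flat$ satisfy $\tilde z_i\ge0$ q.e., and

$$\int_Q\tilde z_i\,d\mu=m(z_i)\le m(g)=0.$$

Hence (8) holds.

For the converse, let $h\in K$. Then $-Sh\le g$, so (4) gives $-\widetilde{Sh}\le g_\flat$ q.e. By (8), $\widetilde{Sh}\ge0$ $\mu$-a.e., and (7) yields $f'h\ge0$. ∎

**Theorem 5.2.** *Suppose that Assumptions 2.1 and 2.2 hold and that*

$$\operatorname{span}K=U. \tag{9}$$

*Suppose further that one of the following holds:*

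*(a) Assumption 2.3 is satisfied;*

*(b) $U$ is separable, and $(Q,g,S)$ is replaced by the rescaling of Proposition 4.2.*

*Let $E=E_q$. Then $S:U\to E_0$ is continuous. If $u_*$ is a local minimizer of* (1)*, then there is a finite Borel measure $\mu\ge0$, vanishing on polar sets, with*

$$\int_Q|\widetilde{Sh}|\,d\mu\le C\|h\|\qquad\forall\,h\in U, \tag{10}$$

$$\int_Q\widetilde{Sh}\,d\mu\le f'h\qquad\forall\,h\in U_{ad}-u_*, \tag{11}$$

$$g_\flat=0\qquad\mu\text{-a.e.} \tag{12}$$

*The measure of every multiplier has these properties. If $U_{ad}=U$, then* (11) *is an equality.*

*If* (1) *is convex and such a measure exists, then $u_*$ is a global minimizer.*

*Proof.* In both cases Assumption 2.3 holds for the data under consideration, so $E_q$ is admissible. By (9) and Lemma 2.4(iv), $S$ maps $U$ into $E_q$.

Both $S:U\to L^0(Q)$ and the embedding $E_q\hookrightarrow L^0(Q)$ are continuous. By the closed graph theorem, $S:U\to E_q$ is continuous. Since $SU_\infty\subset C(Q)$ and $U_\infty$ is dense, we conclude that $SU\subset E_0$.

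Rescaling does not change (2), so Proposition 3.1 and Theorem 5.1 apply. Estimate (10) is (6) for $z=|Sh|$, combined with the continuity of $m$ and $S$. The remaining assertions are (5), (7), (8), and the converse statements of those two results. ∎

Two special cases deserve mention.

**Positive operators.** Let $U$ be a separable $L^p$-space, let $S$ preserve positivity, and let $U_{ad}$ be invariant under addition of non-negative functions. Then $K$ contains all $h\ge0$, so (9) holds. This covers linear elliptic and parabolic equations with a weak maximum principle, in any dimension and with any control region. For these, case (b) requires no Slater point and no continuity of any state or of the obstacle.

**The setting of [18].** Let $U_{ad}=U$ and $G=S$, let $\psi$ be continuous, and let Assumption 2.3 hold. Then (9) means that *every state is the difference of two states that are bounded from below.* Indeed, each $h\in K$ equals $(u_*+h)-u_*$, and both of these controls have states above $\psi$. Conversely, if $Sk$ is bounded from below, then $\breve h+\theta k\in K$ for small $\theta\ge0$.

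Under this condition the continuous extension in [18, Theorem 5.3] is the integral of the quasi-continuous representative, and (12) reads

$$\tilde y_*=\psi\qquad\mu\text{-a.e.}$$

**Theorem 5.3.** *Let $U_{ad}=U$, $G=S$, $\psi=0$ and $u_*=0$, and let Assumption 2.3 hold. Suppose that* (9) *fails. Then there is $\ell\in U^*$ such that $0$ is the unique minimizer of* (1) *for $f(u)=\ell(u)+\|u\|^2$, and such that the measure $\mu$ of some multiplier satisfies*

$$\sup\Big\{\int_Q|Sh|\,d\mu:\ h\in U_\infty,\ \|h\|\le1\Big\}=\infty. \tag{13}$$

*If $SU_\infty$ is dense in $C(Q)$, then all multipliers have this measure.*

*Proof.* We first show that $q(|Sh|)$ is unbounded on the unit ball of $U_\infty$. Suppose it were bounded. By density, any $h\in U$ can be written as $\sum h_i$ with $h_i\in U_\infty$ and $\sum\|h_i\|<\infty$. Then $|Sh|\le\sum|Sh_i|$. Lemma 2.4(ii) and (iv) give $h\in\operatorname{span}K$, contrary to the hypothesis.

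So there are $h_i\in U_\infty$ with $\|h_i\|\le1$ and $q(|Sh_i|)\ge4^i$. The functions $|Sh_i|$ are continuous and hence lie in $D$. The Hahn–Banach theorem gives linear functionals $m_i\le q$ on $D$ with $m_i(|Sh_i|)=q(|Sh_i|)$. Each $m_i$ is positive, and $-q(-z)\le m_i(z)\le q(z)$. Therefore

$$m:=\sum_{i\ge1}2^{-i}m_i$$

is a well defined positive functional on $D$ with $m\le q$.

Since $q(\pm Sh)\le\|h\|$, the functional $\ell:=m\circ S$ belongs to $U^*$. It is non-negative on the feasible set $K$. Hence $0$ is the unique minimizer, $f'=\ell$, and $m$ is a multiplier. Its measure satisfies

$$\int_Q|Sh_i|\,d\mu=m(|Sh_i|)\ge2^i,$$

which is (13). The last statement holds because $\int_Q Sh\,d\mu=\ell(h)$ for all $h\in U_\infty$. ∎

By the closed graph theorem, (13) excludes any linear extension $U\to L^1(\mu)$ of $S|_{U_\infty}$ that is continuous with respect to convergence in $\mu$-measure. So no other choice of representatives can restore integrability in a continuous way.

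## 6 State Constrained Semilinear Boundary Control

We now treat a nonlinear version of the example in [18], with rough data and in arbitrary dimension. Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $a$ be a bounded, measurable, symmetric and uniformly elliptic matrix field. For $y_d\in L^2(\Omega)$ and $\kappa>0$ consider

$$\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|u\|_{L^2(\Gamma)}^2\quad\text{s.t.}\quad y\ge\psi, \tag{14}$$

where $y=G(u)$ solves

$$-\operatorname{div}(a\nabla y)+y+d(y)=0\ \text{ in }\Omega,\qquad a\nabla y\cdot\nu=u\ \text{ on }\Gamma. \tag{15}$$

The obstacle $\psi$ is any real measurable function on $Q:=\overline\Omega$. The set $U_{ad}$ is either $U:=L^2(\Gamma)$ or $\{u\in U:u\ge u_a\}$ with $u_a$ measurable. We assume that $d\in C^1(\mathbb R)$, $d(0)=0$, and

$$0\le d'(t)\le C(1+|t|^\beta)\qquad\text{for some }\beta>0\text{ with }(n-3)\beta<4.$$

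For $n=3$ this admits any polynomial growth. Without state constraints, such problems are studied in [9].

Fix $p>n/2$ and $s\ge\max(2,\beta p)$ with $(n-3)s<2n$. For $0\le V\in L^p(\Omega)$, consider the operator $-\operatorname{div}(a\nabla\,\cdot)+1+V$, whose form is bounded and coercive on $H^1(\Omega)$. Let $N_V\rho$ be the solution with source $\rho$ and zero Neumann data. Let $S_Vw$ be the solution with zero source and Neumann data $w$. By the weak maximum principle both maps are positive, and

$$|N_V\rho|\le N_0|\rho|,\qquad|S_Vw|\le S_0|w|.$$

We use two known facts.

- For $u\in L^\infty(\Gamma)$, equation (15) has a unique solution in $H^1(\Omega)\cap C(\overline\Omega)$ [20, Chapter 4].
- The operators $N_0$ and $S_0$ are given by a Green function that lies between two positive multiples of $|x-z|^{2-n}$ on $\overline\Omega\times\overline\Omega$. This follows by integrating the two-sided Gaussian bounds for the Neumann heat kernel [13] against $e^{-t}\,dt$.

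Define

$$Iw(x):=\int_\Gamma|x-\xi|^{2-n}w(\xi)\,d\sigma(\xi),\qquad\|z\|_E:=\inf\{\|w\|_U: w\ge0,\ |z|\le Iw\}.$$

For $2\alpha<n-1$, the Cauchy–Schwarz inequality gives

$$|Iw(x)|^2\le C\int_\Gamma|x-\xi|^{-2(n-2-\alpha)}w(\xi)^2\,d\sigma(\xi).$$

Choose $\alpha$ with $s(n-2-\alpha)<n$. Minkowski's inequality then shows that $I:U\to L^s(\Omega)$ is continuous. As in Lemma 2.4, the functions with $\|z\|_E<\infty$ form a Banach function lattice $E\hookrightarrow L^s(\Omega)$. It contains $1$, and its capacity depends only on $\Omega$.

**Theorem 6.1.** *For each $u\in U$, equation* (15) *has a unique solution $G(u)\in H^1(\Omega)\cap L^s(\Omega)$, and $G(u)\in E_0$.*

*Let $u_*$ be a local minimizer of* (14)*, and put $S:=S_{d'(y_*)}$. Then $SU\subset E_0$, and there is a finite Borel measure $\mu\ge0$ on $\overline\Omega$ with $\mu\le C\operatorname{cap}$. It integrates the quasi-continuous representatives of all $G(u)$ and all $Sh$, and*

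$$\int_\Omega(y_*-y_d)\,Sh\,dx+\kappa\int_\Gamma u_*h\,d\sigma\ \ge\ \int_{\overline\Omega}\widetilde{Sh}\,d\mu\qquad\forall\,h\in U_{ad}-u_*, \tag{16}$$

$$\tilde y_*=\psi^\sharp\qquad\mu\text{-a.e.} \tag{17}$$

*If $d=0$, these conditions are also sufficient for a feasible $u_*$ to be optimal.*

No constraint qualification is assumed. Inequality (16) is the usual pair of adjoint equation and gradient inequality, with the adjoint state eliminated.

*Proof.* *Step 1: a kernel estimate.* One of $|x-z|$ and $|z-\xi|$ is at least $|x-\xi|/2$. Hence

$$|x-z|^{2-n}|z-\xi|^{2-n}\le C|x-\xi|^{2-n}\big(|x-z|^{2-n}+|z-\xi|^{2-n}\big).$$

Since $p>n/2$, Hölder's inequality yields

$$N_0(|\eta|\,Iw)\le C\|\eta\|_{L^p}\,Iw\qquad\forall\,\eta\in L^p(\Omega),\ 0\le w\in U. \tag{18}$$

*Step 2: the control to state mapping.* For bounded $u,v$ we have

$$G(u)-G(v)=S_{V(u,v)}(u-v),\qquad V(u,v):=\int_0^1d'\big((1-t)G(v)+tG(u)\big)\,dt\ge0. \tag{19}$$

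Thus $|G(u)-G(v)|\le C\,I|u-v|$ and $\|G(u)-G(v)\|_{H^1}\le C\|u-v\|$. So $G$ extends to a Lipschitz map $U\to E_0\cap H^1(\Omega)$.

The map $y\mapsto d'(y)$ is continuous from $L^s$ to $L^p$. Hence (19) persists for all $u,v\in U$. Taking $v=0$ shows that $G(u)$ solves (15). Uniqueness follows from monotonicity of $d$.

Let $V:=d'(y_*)$. Then $V(u,v)\to V$ in $L^p$ as $u,v\to u_*$. By (19),

$$G(u)-G(v)-S(u-v)=N_V\big((V-V(u,v))(G(u)-G(v))\big),$$

and (18) gives

$$\|G(u)-G(v)-S(u-v)\|_E\le C\|V-V(u,v)\|_{L^p}\|u-v\|. \tag{20}$$

In particular $Sh$ is a limit in $E$ of difference quotients of $G$, so $Sh\in E_0$. Moreover, Assumption 2.1 holds, and $f'h$ is the left hand side of (16).

*Step 3: a lower bound for $S$.* We use a log-convexity argument known from the perturbation theory of Green functions (cf. [12]). Let $w\in U$ and $\rho\in L^2(\Omega)$ be non-negative and non-zero, and put $F(t):=\int_\Omega\rho\,S_{tV}w\,dx$ for $t\ge0$. The resolvent identity gives

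$$(-1)^kF^{(k)}(t)=k!\int_\Omega\rho\,(N_{tV}V)^kS_{tV}w\,dx\ge0.$$

By Bernstein's theorem, $F$ is the Laplace transform of a positive measure. Jensen's inequality therefore yields

$$F(1)\ge F(0)\exp\big(F'(0)/F(0)\big).$$

By (18) we have $-F'(0)\le C\|V\|_{L^p}F(0)$. Since $\rho$ was arbitrary, $Sw\ge c\,Iw$ with $c>0$ independent of $w$.

*Step 4: conclusion.* The set $H$ contains all $h\ge0$ with $\|h\|\le1$. So Step 3 gives $q(z)\le c^{-1}\|z\|_E$, and $E$ is admissible. Assumption 2.2 now follows from (20). It remains to apply Theorem 5.1 and Proposition 3.1. ∎

The bound $\mu\le C\operatorname{cap}$ gives explicit regularity of the multiplier. For $x\in\Gamma$ and small $r$, let $w(\xi):=|x-\xi|^{2-n}1_{\{|x-\xi|>r\}}$. Then $Iw\ge c\|w\|^2$ on $B_r(x)$, so that $\mu(B_r(x))\le C/\|w\|$. This means

$$\mu(B_r(x))\le C|\log r|^{-1/2}\quad(n=3),\qquad\mu(B_r(x))\le Cr^{(n-3)/2}\quad(n\ge4).$$

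## 7 Two Borderline Examples

**The weight cannot be avoided.** Let $\Omega$ be a smooth bounded domain, and let $U_{ad}=L^2(\Omega)$. Let $G=S$ be the solution operator of $-\Delta y=u$, $y|_\Gamma=0$. Then (9) holds by positivity.

An explicit rescaling is given by $e:=S1$ and $\hat Q=\overline\Omega$. For bounded $h$ we have $Sh\in C^1(\overline\Omega)$, and $\partial_\nu e<0$ by Hopf's lemma. So $Sh/e$ is continuous, with boundary values $\partial_\nu Sh/\partial_\nu e$. Also $\hat g+\hat S1\ge1$. Thus the conclusion of Theorem 5.2 holds for these data and for every measurable obstacle. The boundary part of $\mu$ acts on normal derivatives.

Now take $\psi=0$ and $f(u)=\int_\Omega u\,dx+\|u\|^2$. Feasible controls satisfy $\int_\Omega u\,dx=-\int_\Gamma\partial_\nu Su\,d\sigma\ge0$. So $u_*=0$ is optimal, with $\mu=|\partial_\nu e|\,d\sigma$.

On the other hand, no measure $\mu'$ on $\overline\Omega$ satisfies $\int Sh\,d\mu'=\int_\Omega h\,dx$ for all bounded $h$. Testing with $h=-\Delta\phi$, $\phi\in C_c^\infty(\Omega)$, shows that $\mu'$ vanishes in $\Omega$. The left hand side is then always zero.

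**A critical dimension for the wave equation.** Let $U_{ad}=U=L^2((0,2)\times\mathbb R^n)$ and $Q=[1,2]\times\overline{B_1}$. Let $G(u)=Su$ be the restriction to $Q$ of the solution of

$$y_{tt}-\Delta y=u,\qquad y(0)=y_t(0)=0.$$

Smooth compactly supported controls have continuous states. The control that equals $2$ on $(0,2)\times B_3$ and vanishes elsewhere has the state $t^2\ge1$ on $Q$. So Assumption 2.3 holds for every obstacle. Moreover, $SU_\infty$ contains the restrictions of all functions in $C_c^\infty((0,\infty)\times\mathbb R^n)$ and is thus dense in $C(Q)$.

**Theorem 7.1.** *If $n\le3$, then* (9) *holds for every obstacle and every feasible $u_*$, and Theorem 5.2(a) applies. If $n\ge4$ and $\psi=0$, then there is a cost $\ell(u)+\|u\|^2$ whose unique multiplier measure satisfies* (13).

*Proof.* For $n\le3$ the fundamental solution is a non-negative measure, so $S$ is positive.

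Let $n\ge4$, $\psi=0$ and $u_*=0$. By Theorem 5.3 it suffices to disprove (9). Suppose that (9) holds. By Theorem 5.2, each $h$ admits a $k$ with $|Sh|\le Sk$ and $\|k\|\le C\|h\|$. For bounded functions on $Q$ with $|\rho'|\le\rho$, it follows that

$$\Big|\int_QSh\,\rho'\Big|\le\int_QSk\,\rho\le C\|h\|\,\|S^*\rho\|.$$

Treating real and imaginary parts separately, we obtain

$$\|S^*\rho'\|\le C\|S^*\rho\|. \tag{21}$$

Choose non-negative $\chi\in C_c^\infty(1,2)$ and $\phi\in C_c^\infty(B_{1/2})$, both with integral one. For small $r>0$ put

$$\rho:=\chi(t)\,r^{-n}\phi(x/r),\qquad\rho':=e^{\mathrm it/r}\rho.$$

The spatial Fourier transform of $S^*\rho$ at time $\tau$ is

$$\hat\phi(r\xi)\int_\tau^2\frac{\sin((t-\tau)|\xi|)}{|\xi|}\,\chi(t)\,dt.$$

One integration by parts bounds the integral by $C(1+|\xi|)^{-2}$. Since $n\ge4$, this gives

$$\|S^*\rho\|^2\le C\int_{\mathbb R^n}|\hat\phi(r\xi)|^2(1+|\xi|)^{-4}\,d\xi\le Cr^{4-n}|\log r|.$$

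Let $X(\omega):=\int e^{\mathrm i\omega t}\chi(t)\,dt$. For $\tau<1$, the transform of $S^*\rho'$ is

$$\frac{\hat\phi(r\xi)}{2\mathrm i|\xi|}\Big(e^{-\mathrm i\tau|\xi|}X(r^{-1}+|\xi|)-e^{\mathrm i\tau|\xi|}X(r^{-1}-|\xi|)\Big).$$

Consider the shell $\big||\xi|-r^{-1}\big|\le1/2$. There both $\hat\phi(r\xi)$ and $X(r^{-1}-|\xi|)$ have real part at least $\cos1>1/2$, while $|X(r^{-1}+|\xi|)|\le1/4$ for small $r$. The shell has volume at least $cr^{1-n}$, so

$$\|S^*\rho'\|^2\ge cr^{3-n}.$$

For $r\to0$ this contradicts (21). ∎

## 8 Conclusion and Outlook

For convex problems with unconstrained controls in a separable space, the linear span of $K$ governs the form of the optimality system. It is dense exactly if a rescaling brings the problem under the Slater and density conditions of [18]. If it is the whole space, then the multiplier integrates all linearized states and complementarity holds pointwise. For the zero obstacle, this second condition is also necessary if integrability is to hold for all multipliers and all costs. Assumption 2.2 carries the positive results over to nonlinear equations.

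Some questions remain. Two-sided bounds fit into Theorem 5.1 by taking two copies of $Q$. For bounded obstacles, however, all $Sh$ with $h\in K$ are then bounded, so (9) fails as soon as some $Sh$ is unbounded. Integrability of all states would need a different argument in that case. We have proved the necessity of (9) only for the zero obstacle, and we have not treated nonlinearities beyond the growth range of Section 6. Finally, it would be useful to identify the compactification of Proposition 4.2 for equations on rough domains.

## References

[1] D.R. Adams and L.I. Hedberg. *Function Spaces and Potential Theory.* Springer, 1996.

[2] J.-J. Alibert and J.-P. Raymond. Boundary control of semilinear elliptic equations with discontinuous leading coefficients and unbounded controls. *Numer. Funct. Anal. Optim.*, 18:235–250, 1997.

[3] T. Andô. On fundamental properties of a Banach space with a cone. *Pacific J. Math.*, 12:1163–1169, 1962.

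[4] H. Attouch and C. Picard. Problèmes variationnels et théorie du potentiel non linéaire. *Ann. Fac. Sci. Toulouse Math.*, 1:89–136, 1979.

[5] J.M. Borwein and A.S. Lewis. Partially finite convex programming, Part I. *Math. Programming*, 57:15–48, 1992.

[6] H. Brezis and F.E. Browder. A property of Sobolev spaces. *Comm. Partial Differential Equations*, 4:1077–1083, 1979.

[7] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, 24:1309–1318, 1986.

[8] E. Casas. Boundary control of semilinear elliptic equations with pointwise state constraints. *SIAM J. Control Optim.*, 31:993–1006, 1993.

[9] E. Casas and D. Wachsmuth. A note on existence of solutions to control problems of semilinear partial differential equations. arXiv:2203.12996, 2022.

[10] D. Feyel and A. de La Pradelle. Topologies fines et compactifications associées à certains espaces de Dirichlet. *Ann. Inst. Fourier*, 27(4):121–146, 1977.

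[11] W. Gong and Z. Tan. A new finite element method for elliptic optimal control problems with pointwise state constraints in energy spaces. arXiv:2306.03246, 2023.

[12] A. Grigor'yan and W. Hansen. Lower estimates for a perturbed Green function. *J. Anal. Math.*, 104:25–58, 2008.

[13] P. Gyrya and L. Saloff-Coste. *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains.* Astérisque 336, 2011.

[14] T. Kilpeläinen. A remark on the uniqueness of quasi continuous functions. *Ann. Acad. Sci. Fenn. Math.*, 23:261–262, 1998.

[15] R.S. Martin. Minimal positive harmonic functions. *Trans. Amer. Math. Soc.*, 49:137–172, 1941.

[16] A.C. Ponce and D. Spector. A decomposition by non-negative functions in the Sobolev space $W^{k,1}$. arXiv:1807.05221, 2018.

[17] S.M. Robinson. Stability theory for systems of inequalities, Part II. *SIAM J. Numer. Anal.*, 13:497–513, 1976.

[18] A. Schiela. Optimality conditions for convex state constrained optimal control problems with discontinuous states. ZIB Report 07-35, Zuse Institute Berlin, 2007.

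[19] A. Schiela. State constrained optimal control problems with states of low regularity. *SIAM J. Control Optim.*, 48(4):2407–2432, 2009.

[20] F. Tröltzsch. *Optimal Control of Partial Differential Equations.* American Mathematical Society, 2010.

[21] J. Zowe and S. Kurcyusz. Regularity and stability for the mathematical programming problem in Banach spaces. *Appl. Math. Optim.*, 5:49–62, 1979.
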